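# Limits of Reflection in Termination Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A termination test for a simple class of models can sometimes be lifted to all loops in linear integer arithmetic, so that it succeeds whenever the loop has a linear simulation to a terminating model. This paper studies which proof methods can be lifted by a sound algorithm that always halts. We prove that the size-change method cannot be, even for one fixed model with four variables. Neither can the method of a linear ranking function supported by one linear invariant. For safety the answer is the opposite: every Boolean template of linear inequalities and congruences with fixed moduli can be lifted. We also show that any analysis can be made monotone without losing those of its guarantees that are closed under strengthening the loop. On the other hand, an analysis that respects all Presburger-definable simulations certifies only runs of uniformly bounded length.

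## 1 Introduction

Termination is decidable for many restricted models of loops, but programs seldom belong to them. Zhu and Kincaid [24] showed how to use one such model anyway. Given a loop in linear integer arithmetic (LIA), they compute its *reflection*, which is its best abstraction as a deterministic affine system with rational eigenvalues, and they analyze that system. The resulting analysis is monotone: a more precise loop never gets a worse answer. The wider aim of the method is an algorithm with a guarantee of the form

> if the loop has a linear simulation to a terminating model in the class, then the algorithm proves that it terminates. (†)

We say that the class can be *lifted* if some sound algorithm that always halts satisfies (†).

Which classes can be lifted? If a class has no reflections, some other algorithm might still achieve (†). Even the undecidability of finding a simulation would not rule this out, since the algorithm may succeed on other terminating loops too. We show that (†) can fail for every algorithm, and that it does so for two of the most familiar termination arguments.

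**Example 1.** The following loop searches for a number whose square is at least 49. It squares by repeated addition.

```
a := 0; i := 0; r := 0
while (0 ≤ i ≤ a ∧ 0 ≤ r ≤ 49 ∧ (i < a ∨ r < 49)) do
  if (i < a): i := i + 1; r := min(r + a, 49)
  else:       a := a + 1; i := 0; r := 0
```

The natural invariant involves the product $a\cdot i$. But someone who knows the answer $a=7$ need not reason about any other candidate. It is enough to say that either $a<7$, or $a=7$ and $r\ge 7i$. Within the bounds imposed by the guard, this is the single inequality
$$50(7-a)+r-7i\ \ge\ 0 .$$
The inequality is inductive, and under it $8(8-a)-i$ is a ranking function. The same device applies to the search for a solution of any Diophantine equation. If the search succeeds, it has a termination proof of this shape, with the solution stored in the coefficients.

Section 3 turns the example into our main theorem. There is a terminating size-change system Retry, with four variables, such that no sound algorithm that always halts proves termination of all LIA loops with a linear simulation to Retry. So an analysis that respects linear simulations, as analyses built from reflections do, can never prove that Retry terminates, whatever its class of models.

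Section 4 shows that invariant templates meet no such obstacle. It is undecidable whether a linear template has an instance that satisfies a given constraint at all integer points. We prove that it is decidable whether every *finite set* of integer points admits an instance. This weaker condition suffices for safety, so every safety problem with an LIA inductive invariant is solved by some prover that respects linear simulations.

Section 5 varies the class of simulations. The results for sound, always-halting termination analyses are as follows.

| Simulations respected | Consequence |
|---|---|
| Identity maps (monotonicity) | Guarantees closed under strengthening are kept, but some analyses cannot be matched (Theorem 4) |
| Linear maps | Retry cannot be proved terminating (Theorem 1) |
| Polynomial maps | `while (x ≥ 0) do x := x − 1` cannot be proved terminating (Theorem 5) |
| LIA-definable maps | Only runs of uniformly bounded length are certified (Theorem 6) |

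Two lemmas from Section 4 are proved in the appendix.

## 2 Preliminaries

LIA is the first-order theory of the integers with addition, order and divisibility by constants. Both LIA and the theory of the ordered field $\mathbb R$ have effective quantifier elimination. A **semialgebraic** set is a set definable in the latter theory with rational coefficients. We write $u^+$ for $\max(u,0)$.

A **Diophantine system** is a finite set of linear equations with integer coefficients and equations $a_i a_j=a_k$, in unknowns $a_1,\dots,a_m\in\mathbb N$. We assume that it has at least one equation of the second kind. By the Davis–Putnam–Robinson–Matiyasevich theorem, solvability is undecidable, even within a family of systems that differ in a single constant [18].

### 2.1 Transition formulas and analyses

A **transition formula** $F(\mathbf x,\mathbf x')$ is an LIA formula, read as a transition relation on the states $\mathbb Z^n$. A state is **mortal** if no infinite run starts there, and $F$ **terminates** if every state is mortal. We write $F\models G$ for entailment between formulas over the same variables.

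A **simulation** $s:F\to G$ is a map from states of $F$ to states of $G$ that sends transitions to transitions. If $s(v)$ is mortal, then so is $v$. The simulation is **linear** if it is given by an integer matrix, **polynomial** if it is given by integer polynomials, and **definable** if its graph is LIA-definable. Rational matrices are allowed in [24]. Excluding them only strengthens our negative results.

An **analysis** is an algorithm that maps every transition formula $F$ to an LIA formula $\mathit{mp}(F)$ satisfied only by mortal states. We say that it **certifies** those states. A **prover** is an algorithm that accepts or rejects every transition formula, and accepts only terminating ones. Thus analyses and provers are sound and always halt.

An analysis is **robust** for a class of maps if, for every simulation $s:F\to G$ in the class,
$$s(v)\in \mathit{mp}(G)\quad\text{implies}\quad v\in \mathit{mp}(F).$$
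A prover is robust for the class if it accepts $F$ whenever it accepts $G$ and such an $s$ exists. Robustness for identity maps is **monotonicity**.

Let $\mathbf C$ be a class of transition systems. A **weak $\mathbf C$-reflection** of $F$ is a system $U\in\mathbf C$ with a simulation $F\to U$, such that there is a simulation $U\to V$ whenever $F$ has a linear simulation to $V\in\mathbf C$. The reflections of [24] have this property.

## 3 Termination arguments that cannot be lifted

This section introduces two models and shows that neither can be lifted. The proof constructs a loop that searches for a solution of a Diophantine system, and then adds restarts to deal with arbitrary initial states.

### 3.1 Two models

The first model has variables $x,y$:
$$\mathsf{Rank}\ \triangleq\ \ x\ge 0\ \Rightarrow\ (x'\ge 0\ \wedge\ 0\le y'<y).$$
Every state with $x\ge0$ is mortal. A linear simulation to Rank consists of one inductive linear inequality and a linear ranking function that it supports.

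The second model has variables $p,q,t,z$. Put $\mathit{Off}\triangleq p>0\vee q>0$ and $\mathit{On}'\triangleq p'\le0\wedge q'\le 0$, and define
$$
\begin{aligned}
\mathit{Work}&\triangleq\ t>0\ \wedge\ t'<t\ \wedge\ z'\le z\ \wedge\ (\mathit{Off}\vee \mathit{On}'),\\
\mathit{Restart}&\triangleq\ \mathit{Off}\ \wedge\ \big((z>0\wedge z'<z)\vee \mathit{On}'\big),\\
\mathsf{Retry}&\triangleq\ \mathit{Work}\vee\mathit{Restart}.
\end{aligned}
$$
Informally, a task runs against a timer $t$. A task that is on track stays on track. One that is off track may be restarted, and at most $z^+$ restarts fail to put it on track. Retry terminates, by the lexicographic ranking function that equals $(1+z^+,t^+)$ where *Off* holds and $(0,t^+)$ elsewhere.

Retry is an instance of the size-change method [17], with the norms $p^+,q^+,t^+,z^+$ and the constant $0$. Multiplying out gives seven disjuncts, each of which yields a size-change graph. For example, $p>0$ is a strict arc from $p^+$ to $0$, and $p'\le0$ is a weak arc from $0$ to $p^+$. Every graph has a weak arc from $0$ to $0$, and contains either a disjunct of *Off* or the formula $\mathit{On}'$, possibly both. Any infinite sequence of these graphs has an infinitely descending thread:

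- If both kinds of graph recur, then an $\mathit{On}'$ graph is directly followed by an *Off* graph infinitely often, and a thread through $0$ descends.
- If the *Off* graphs stop, then only *Work* remains and $t^+$ descends.
- If the $\mathit{On}'$ graphs stop, then $z^+$ descends if *Restart* recurs, and $t^+$ descends otherwise.

**Theorem 1.**

1. *No analysis certifies $v$ for $F$ whenever there is a linear simulation $F\to\mathsf{Rank}$ that sends $v$ to a state with $x\ge0$.*
2. *No prover accepts every $F$ that has a linear simulation to* Retry.

*Both statements remain true when $F$ is restricted to deterministic formulas with a certain fixed number of variables.*

### 3.2 Search loops

**Lemma 1.** *From a Diophantine system $\Sigma$ one can compute a deterministic transition formula $S$, an LIA-definable set of legal states containing both ends of every transition, and a legal state $\sigma_0$, with the following properties.*

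*(a) If $\Sigma$ has no solution, then the run from $\sigma_0$ is infinite.*

*(b) If $\Sigma$ has a solution, then there are integer linear functions $X,Y$ such that*

- *$X(\sigma_0)\ge0$;*
- *$Y(\sigma)\ge1$ for every legal $\sigma$ with $X(\sigma)\ge0$;*
- *every transition $\sigma\to\sigma'$ with $X(\sigma)\ge0$ satisfies $X(\sigma')\ge0$ and $Y(\sigma')<Y(\sigma)$.*

*Proof.* Replace each equation by two inequalities. This puts $\Sigma$ in the form
$$\ell_j(\mathbf a)+a_{\mu(j)}\,k_j(\mathbf a)\ \ge\ 0\qquad(j=1,\dots,h),\tag{1}$$
where $\ell_j,k_j$ are integer affine functions of $a_1,\dots,a_m$ and $1\le\mu(j)\le m$.

*The loop.* A *candidate* is a tuple $\mathbf a=(a_0,a_1,\dots,a_m)$ of integers with $0\le a_l\le a_0$ for all $l$. Order the candidates lexicographically. Each has an immediate successor $\mathit{next}(\mathbf a)$, and $\mathit{next}$ is LIA-definable.

A state is a tuple $(\mathbf a,j,i_1,\dots,i_h,r,e)$. It is *legal* if $\mathbf a$ is a candidate and
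$$1\le j\le h,\qquad 0\le i_j\le a_{\mu(j)},\qquad i_l=0\ \ (l\ne j),\qquad |r|\le a_0,\qquad e=1 .$$
The variable $e$ lets us write affine functions as linear ones, and we suppress it below. To *clear* is to set $r$ and every $i_l$ to zero. A legal state moves by the following rules, which leave unmentioned variables unchanged.

- **Add.** If $i_j<a_{\mu(j)}$ and $r+k_j(\mathbf a)\ge-a_0$, increment $i_j$ and set $r:=\min(r+k_j(\mathbf a),a_0)$.
- **Pass.** If $i_j=a_{\mu(j)}$, $r+\ell_j(\mathbf a)\ge0$ and $j<h$, increment $j$ and clear.
- **Fail.** If $i_j<a_{\mu(j)}$ and $r+k_j(\mathbf a)<-a_0$, or if $i_j=a_{\mu(j)}$ and $r+\ell_j(\mathbf a)<0$, set $\mathbf a:=\mathit{next}(\mathbf a)$ and $j:=1$, and clear.

The rules are mutually exclusive and preserve legality. A case split on $j$ expresses them in LIA. Let $\sigma_0$ be the cleared state with $\mathbf a=\mathbf 0$ and $j=1$.

*Proof of (a).* The inequality $r\le i_jk_j(\mathbf a)$ holds throughout the run from $\sigma_0$. So whenever the run has $i_j=a_{\mu(j)}$ and $r+\ell_j(\mathbf a)\ge0$, the $j$th inequality of (1) is true. The run can stop only after this has happened for $j=1,\dots,h$ with the same candidate, which is then a solution.

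*Proof of (b).* Fix a solution $a_1^*,\dots,a_m^*$. Extend it to a candidate $\mathbf a^*$, taking $a_0^*\ge1$ so large that
$$a^*_{\mu(j)}\,|k_j(\mathbf a^*)|\le a_0^*\qquad\text{for all }j.\tag{2}$$
Put $N=a_0^*+1$ and
$$g(\mathbf a)=\sum_{l=0}^m (a_l^*-a_l)N^{m-l}.$$
Candidates with $a_0<N$ are base-$N$ numerals, so $g$ is strictly decreasing on them, and it vanishes at $\mathbf a^*$. For a candidate with $a_0\ge N$,
$$-g(\mathbf a)\ \ge\ a_0N^m-(N^{m+1}-1)\ \ge\ a_0-a_0^*\ \ge\ 1 .$$
Thus $g$ is positive before $\mathbf a^*$ and negative after it. Moreover, every candidate $\mathbf a\ne\mathbf a^*$ satisfies
$$a_0\ \le\ a_0^*+|g(\mathbf a)|\ \le\ N\,|g(\mathbf a)| .\tag{3}$$

Let $\kappa=\max_j|k_j(\mathbf a^*)|$ and $K=(1+\kappa)N+1$. Define
$$d=r-\sum_{l=1}^h k_l(\mathbf a^*)\,i_l,\qquad X=K\,g(\mathbf a)+d .$$
These are affine functions of the state, because $\mathbf a^*$ is fixed. A legal state has $|d|\le(1+\kappa)a_0$. If $\mathbf a\neq\mathbf a^*$, then (3) gives $|d|<K|g(\mathbf a)|$, so $X$ has the sign of $g$. Hence, on legal states,
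$$X\ge0\iff \mathbf a<\mathbf a^*\ \text{ or }\ \big(\mathbf a=\mathbf a^*\text{ and } r\ge i_jk_j(\mathbf a^*)\big).\tag{4}$$
In particular $X(\sigma_0)\ge0$.

We check that (4) is preserved. A step from $\mathbf a<\mathbf a^*$ either stays below $\mathbf a^*$ or reaches $\mathbf a^*$ in a cleared state. Now let $\mathbf a=\mathbf a^*$ and $r\ge i_jk$, where $k=k_j(\mathbf a^*)$.

- If $i_j<a^*_{\mu(j)}$, then $|(i_j+1)k|\le a_0^*$ by (2). So $r+k\ge-a_0^*$ and Add applies. The new value $\min(r+k,a_0^*)$ is at least $(i_j+1)k$.
- If $i_j=a^*_{\mu(j)}$, then $r+\ell_j(\mathbf a^*)\ge0$ by (1). Either there is no transition, or Pass leads to a cleared state with the same candidate.

Finally, define
$$\mathit{pos}=(j-1)N+\sum_l i_l,\qquad Y=hN\,(g(\mathbf a)+1)-\mathit{pos}.$$
A legal state with $X\ge0$ has $g\ge0$ and $0\le\mathit{pos}<hN$, so $Y\ge1$. From such a state, Add and Pass keep $g$ and increase $\mathit{pos}$. Fail decreases $g$ by at least one and sets $\mathit{pos}$ to zero. In each case $Y$ decreases. ∎

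### 3.3 Restarts

Even when $\Sigma$ is solvable, $S$ has states that lie beyond the chosen solution, and Lemma 1 says nothing about their runs. We deal with them by restarting the search under a growing time limit.

*Proof of Theorem 1.* (1) If $\Sigma$ is solvable, then $(X,Y)$ is a linear simulation $S\to\mathsf{Rank}$ with $X(\sigma_0)\ge0$. If it is not, then $\sigma_0$ is not mortal. An analysis as in the statement would therefore certify $\sigma_0$ exactly when $\Sigma$ is solvable, which is undecidable.

(2) Add variables $t,b$ and form the deterministic formula
$$
\begin{aligned}
T\ \triangleq\ \ &\big(t>0\wedge S(\sigma,\sigma')\wedge t'=t-1\wedge b'=b\big)\\
\vee\ &\big(t=0\wedge \sigma\text{ is legal}\wedge\sigma'=\sigma_0\wedge b'=b+1\wedge t'=b'\big).
\end{aligned}
$$
If $\Sigma$ has no solution, the run of $T$ from $(\sigma_0,0,0)$ is infinite by Lemma 1(a). If $\Sigma$ has a solution, consider the linear map that keeps $t$ and sets
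$$p=-X(\sigma),\qquad q=Y(\sigma)-t,\qquad z=Y(\sigma_0)\,e-b .$$

A transition of the first kind has $t>0$, $t'<t$ and $z'=z$. If *Off* is false, then $X(\sigma)\ge0$ and $Y(\sigma)\le t$. It follows that $X(\sigma')\ge0$ and $Y(\sigma')\le t-1=t'$, which is $\mathit{On}'$. So the image satisfies *Work*.

A transition of the second kind has $t=0$, and either $X(\sigma)<0$ or $Y(\sigma)\ge1$. So *Off* holds. Also $z'=z-1$. If $z\le0$, then $p'=-X(\sigma_0)\le0$ and $q'=z-1\le0$. So the image satisfies *Restart*.

Thus $T$ has a linear simulation to Retry if $\Sigma$ is solvable, and does not terminate otherwise. A prover as in the statement would decide solvability.

The number of variables in $S$ and $T$ depends only on $m$ and $h$, which may be held fixed. ∎

**Corollary 1.** *No prover that is robust for linear maps accepts* Retry. *No analysis that is robust for linear maps certifies all states of* Retry, *or all states of* Rank *with $x\ge0$. If a class $\mathbf C$ contains* Retry *and has a decidable termination problem, then no algorithm computes a weak $\mathbf C$-reflection of every transition formula.*

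*Proof.* The first two claims follow from Theorem 1, since an analysis gives a prover by testing whether $\mathit{mp}(F)$ is valid. For the last, consider the prover that accepts $F$ when its computed weak reflection $U$ terminates. If $F$ has a linear simulation to Retry, then $U$ has a simulation to Retry and so terminates. This contradicts Theorem 1. ∎

Integrality is essential here. For loops in linear real arithmetic, the existence of a real linear simulation to a given model is a first-order sentence over $\mathbb R$. In that setting every single terminating model can be lifted.

## 4 Lifting invariant templates

The proofs in Section 3 are hard to find because their coefficients can be very large. Inductive invariants can also have very large coefficients. This section shows that one can nevertheless prove everything that a template of invariants proves, without finding the coefficients.

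### 4.1 Finite solvability

Write $\hat{\mathbf x}$ for $(\mathbf x,1)$. A **template constraint** is a pair $(\Phi,D)$ of the following kind.

- $\Phi(\mathbf s,\mathbf x)$ is a Boolean combination of LIA formulas in $\mathbf x\in\mathbb Z^n$ and atoms $\mathbf s_i\cdot\hat{\mathbf x}\ge0$, where $\mathbf s=(\mathbf s_1,\dots,\mathbf s_k)$ and $\mathbf s_i\in\mathbb R^{n+1}$.
- $D$ is a semialgebraic set of permitted values of $\mathbf s$. It can say, for instance, that two atoms share coefficients.

The constraint is **solvable** if some $\mathbf s\in D$ satisfies $\Phi(\mathbf s,\mathbf x)$ for all $\mathbf x\in\mathbb Z^n$. It is **finitely solvable** if, for every finite $E\subseteq\mathbb Z^n$, some $\mathbf s\in D$ satisfies $\Phi(\mathbf s,\mathbf x)$ for all $\mathbf x\in E$.

Solvability is undecidable. Indeed, ask for real affine $X,Y$ such that $X(\sigma_0)\ge0$ and such that each transition of $S$ with $X\ge0$ has $X'\ge0$ and $0\le Y'\le Y-1$. By Lemma 1, these exist exactly when $\Sigma$ is solvable.

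**Theorem 2.** *It is decidable whether a template constraint is finitely solvable.*

Failure is witnessed by a finite set $E$, so the task is to find witnesses of success. We first describe the limits of sequences of instances.

A **lexicographic instance** is a family $\mathbf v$ of vectors $\mathbf v_{ij}\in\mathbb R^{n+1}$, for $1\le i\le k$ and $0\le j\le n$. Let $\Phi^{\rm lex}(\mathbf v,\mathbf x)$ result from $\Phi$ by replacing each atom $\mathbf s_i\cdot\hat{\mathbf x}\ge0$ with
$$(\mathbf v_{i0}\cdot\hat{\mathbf x},\dots,\mathbf v_{in}\cdot\hat{\mathbf x})\ \ge_{\rm lex}\ (0,\dots,0).$$
Let $D^{\rm lex}$ be the set of $\mathbf v$ such that for every $\varepsilon>0$ there are reals $\lambda_{ij}>0$ with
$$\lambda_{i,j+1}\le\varepsilon\lambda_{ij}\qquad\text{and}\qquad\Big(\sum_j\lambda_{ij}\mathbf v_{ij}\Big)_{i=1}^k\in D .$$
This definition is first-order, so $D^{\rm lex}$ is semialgebraic and computable from $D$.

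**Lemma 2.** *$(\Phi,D)$ is finitely solvable if and only if some $\mathbf v\in D^{\rm lex}$ satisfies $\Phi^{\rm lex}(\mathbf v,\mathbf x)$ for all $\mathbf x\in\mathbb Z^n$.*

*Proof.* Suppose that $\mathbf v$ exists and $E$ is finite. For small enough $\varepsilon$ and all $\mathbf x\in E$, the sum $\sum_j\lambda_{ij}\mathbf v_{ij}\cdot\hat{\mathbf x}$ has the sign of its first nonzero term, if there is one. The corresponding point of $D$ therefore satisfies $\Phi$ on $E$.

For the converse, we claim that every sequence $\mathbf w^{(N)}$ in $\mathbb R^{n+1}$ has a subsequence of the form
$$\mathbf w^{(N)}=\sum_{j=0}^n\lambda_j^{(N)}\mathbf v_j,\qquad \lambda_j^{(N)}>0,\qquad \lambda_{j+1}^{(N)}/\lambda_j^{(N)}\to0,$$
with fixed vectors $\mathbf v_j$. If the sequence is zero infinitely often, pass to that subsequence and take zero vectors with any suitable weights. Otherwise put $\lambda_0^{(N)}=\|\mathbf w^{(N)}\|_\infty$. Pass to a subsequence along which $\mathbf w^{(N)}/\lambda_0^{(N)}$ converges to some $\mathbf v_0$ and has a coordinate that is constantly $1$ or constantly $-1$. The remainder $\mathbf w^{(N)}-\lambda_0^{(N)}\mathbf v_0$ is $o(\lambda_0^{(N)})$ and has one more coordinate that is identically zero. Repeat with the remainder. It vanishes after at most $n+1$ rounds, and we pad with zero vectors if necessary.

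Now choose $\mathbf s^{(N)}\in D$ satisfying $\Phi$ on $\{-N,\dots,N\}^n$, and apply the claim to each $\mathbf s_i^{(N)}$ in turn. The resulting $\mathbf v$ lies in $D^{\rm lex}$. For fixed $\mathbf x$ and large $N$ in the subsequence, each atom of $\Phi(\mathbf s^{(N)},\mathbf x)$ agrees with its lexicographic replacement. So $\Phi^{\rm lex}(\mathbf v,\mathbf x)$ holds. ∎

The witness $\mathbf v$ may be transcendental. It cannot simply be replaced by a nearby rational point, because the constraint may hold for the very reason that some slope is irrational. The next two lemmas, proved in the appendix, deal with this.

**Lemma 3.** *If a convex set $C\subseteq\mathbb R^n$ has no integer point, then there is a finite union $L\supseteq\mathbb Z^n$ of rational polyhedra such that $C\cap L$ has no rational point.*

**Lemma 4.** *If a witness $\mathbf v$ as in Lemma 2 exists, then one with real algebraic coordinates exists.*

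*Proof of Theorem 2.* Run two searches in parallel.

The first enumerates finite sets $E$ and tests, in the theory of $\mathbb R$, whether some $\mathbf s\in D$ satisfies $\Phi$ on $E$. It answers "no" when a test fails.

The second enumerates real algebraic $\mathbf v$. It answers "yes" when $\mathbf v\in D^{\rm lex}$ and $\neg\Phi^{\rm lex}(\mathbf v,\cdot)$ has no integer solution. To test the last condition, eliminate the LIA quantifiers and split $\mathbb Z^n$ into residue classes on which all divisibility atoms are constant. Parametrize each class by $\mathbb Z^n$ and pass to disjunctive normal form. What remains is a finite list of systems of linear equations and inequalities with real algebraic coefficients. Each defines a convex semialgebraic set, and it is decidable whether such a set contains an integer point [14].

By Lemmas 2 and 4, exactly one search answers, and its answer is correct. ∎

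### 4.2 A robust safety prover

A **safety problem** $\langle\mathit{Init},F,\mathit{Bad}\rangle$ consists of a transition formula and two LIA-definable sets of states. It is **safe** if no run leads from *Init* to *Bad*. An **inductive invariant** is a set that contains *Init*, is closed under $F$ and is disjoint from *Bad*. A simulation between safety problems must also send initial states to initial states and bad states to bad states.

A **template** is a Boolean combination of placeholders for inequalities $t\ge0$ and for divisibility atoms $c\mid t$ with fixed moduli $c$. An **instance** fills each placeholder with an affine term. The coefficients are real in inequalities and integral in divisibility atoms. Neither their size nor the number of program variables is bounded.

**Theorem 3.** *For every template there is an algorithm that halts on all safety problems and has these properties.*

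1. *It accepts only safe problems.*
2. *It accepts every problem for which some instance of the template is an inductive invariant over $\mathbb Z^n$.*
3. *If it accepts a problem, it accepts every problem with an integer affine simulation to that one.*

*Proof.* Call an instance $I$ *correct on* a set $E$ of states if it contains $\mathit{Init}\cap E$, avoids $\mathit{Bad}\cap E$, and is preserved by transitions with both ends in $E$. Accept a problem when every finite $E$ has a correct instance.

This condition is decidable. The divisibility atoms have only finitely many inequivalent fillings. If each filling failed on some finite set, all would fail on the union of these sets. So we may fix one filling at a time, and the condition becomes finite solvability of a template constraint over pairs of states. Theorem 2 applies.

For (1), no instance is correct on the set of states of a run from *Init* to *Bad*. For (2), an inductive invariant is correct on every set. For (3), let $s$ be the simulation. If $I$ is correct on $s(E)$, then $s^{-1}(I)$ is an instance of the same template and is correct on $E$. ∎

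By quantifier elimination, every LIA formula is equivalent to an instance of some template. So every safety problem with an LIA inductive invariant is solved by some prover that is robust for linear maps. In contrast, Retry has an LIA-definable lexicographic ranking function, and no such prover shows that it terminates.

**Example 2.** The loop $x'=x+1$ explains the difference. On any finite set of states it has the ranking function $N-x$, for large enough $N$. Yet it does not terminate. A safety violation involves finitely many states, while an infinite run need not.

The algorithm of Theorem 3 gives a verdict and need not produce an invariant. Our proof gives no bound on its running time.

## 5 Other classes of simulations

We return to termination. Linear maps lie between the identity maps and several richer classes, and we consider both directions.

**Monotone analyses.** A guarantee such as (†) that applies to $F$ also applies to every $H\models F$. Guarantees with this property can always be kept while making an analysis monotone. Other successes may be lost.

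**Theorem 4.**

1. *For every analysis $\mathit{mp}$ there is a monotone analysis $\mathit{mp}^\flat$ that certifies $v$ for $F$ whenever $\mathit{mp}$ certifies $v$ for every $H\models F$.*
2. *There is an analysis such that no monotone analysis certifies everything that it certifies.*

*Proof.* (1) Effectively enumerate the transition formulas over the given variables as $F_0,F_1,\dots$. For $F=F_n$, define
$$\mathit{mp}^\flat(F)\ \triangleq\bigvee_{i\le n,\ F\models F_i}\Big(\mathit{mp}(F_i)\ \wedge\bigwedge_{j<i,\ F_j\models F}\mathit{mp}(F_j)\Big).$$
This is computable because entailment is decidable. Fix a state $v$ and put
$$\alpha(F)=\min\{i: F\models F_i,\ v\in\mathit{mp}(F_i)\},\qquad \beta(F)=\min\{j:F_j\models F,\ v\notin\mathit{mp}(F_j)\},$$
with $\min\emptyset=\infty$. The two sets are disjoint and one of them contains $n$. Hence $v\in\mathit{mp}^\flat(F)$ if and only if $\alpha(F)<\beta(F)$.

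If this holds, $v$ is mortal for a formula entailed by $F$, which proves soundness. If $F\models G$, then $\alpha(F)\le\alpha(G)$ and $\beta(G)\le\beta(F)$, which proves monotonicity. If $\mathit{mp}$ certifies $v$ for every $H\models F$, then $\beta(F)=\infty$ and $\alpha(F)\le n$.

(2) Consider the analysis that takes its candidates from the text of $F$. For every pair of terms $X,Y$ over the unprimed variables that occur in $F$, it tests whether $F\models\mathsf{Rank}(X,Y,X',Y')$. It returns the disjunction of the conditions $X\ge0$ over the successful pairs.

Suppose that a monotone $\mathit{mp}$ certifies everything this analysis does. If $\Sigma$ is solvable, take $X,Y$ from Lemma 1 and let $H=\mathsf{Rank}(X,Y,X',Y')$. Then $\sigma_0\in\mathit{mp}(H)$ and $S\models H$, so $\sigma_0\in\mathit{mp}(S)$. If $\Sigma$ is not solvable, then $\sigma_0\notin\mathit{mp}(S)$ by soundness. This would decide solvability. ∎

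**Polynomial simulations.** Once polynomial maps are allowed, the obstacle reaches the deterministic affine models of [24]. Let $\mathsf{Count}\triangleq x\ge0\wedge x'=x-1$.

**Theorem 5.** *No prover accepts every formula that has a polynomial simulation of degree at most 7 to* Count. *In particular, no prover that is robust for polynomial maps accepts* Count.

*Proof.* Write the nonlinear equations of $\Sigma$ as $\alpha_j\beta_j=\gamma_j$, where each letter stands for an unknown. Add variables $u_j,v_j,c_j$. Call a state legal if $\mathbf a\in\mathbb N^m$ satisfies the linear equations and, for all $j,l$,
$$0\le u_j\le\alpha_j,\qquad 0\le v_j\le\gamma_j,\qquad c_j\ge0,\qquad |c_j-c_l|\le1 .$$
A transition joins two legal states. It chooses one $j$, adds either $(1,\beta_j,0)$ or $(-\alpha_j,-\gamma_j,1)$ to $(u_j,v_j,c_j)$, and changes nothing else.

If $\mathbf a$ solves $\Sigma$, there is an infinite run. Start with the new variables at zero and cycle through the indices $j$, each time taking $\alpha_j$ steps of the first kind and one of the second.

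Suppose that $\Sigma$ has no solution. Every transition preserves the polynomials
$$C_j=v_j-\beta_ju_j+(\gamma_j-\alpha_j\beta_j)c_j,\qquad Q=1+\sum_j(C_j^2+\gamma_j+\alpha_j\beta_j),$$
and increases $\sum_j(u_j+(\alpha_j+1)c_j)$ by exactly one. In a legal state, some $\gamma_j-\alpha_j\beta_j$ is a nonzero integer. For that $j$,
$$c_j\le|C_j-v_j+\beta_ju_j|\le Q-1,$$
so $c_l\le Q$ for all $l$. Therefore
$$s=\sum_j\big((\alpha_j-u_j)+(\alpha_j+1)(Q-c_j)\big)$$
is nonnegative on legal states and decreases by exactly one in each step. It is a simulation to Count of degree at most 7. A prover as in the statement would decide solvability of $\Sigma$. ∎

**Definable simulations.** For each $k$, the analysis that certifies exactly the states with no run of $k$ steps is robust for all maps. The next theorem says that robustness for definable maps allows nothing stronger.

We use Hooper's theorem [13]. It states that it is undecidable whether a deterministic Turing machine has a configuration, with arbitrary and possibly infinite tape contents, from which it runs forever. If there is none, compactness gives a common bound on the lengths of all its computations.

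**Theorem 6.** *If an analysis is robust for definable maps, then there is a constant $k$ such that no state that it certifies, for any formula, starts a run of $k$ steps.*

*Proof.* Let $M$ be a Turing machine with tape alphabet $\{1,\dots,B-1\}$. We build a formula $G$ that simulates $M$ and guesses the tape as it goes.

A state holds the control state, the scanned symbol, and the two halves of the tape as natural numbers in base $B$. The least significant digits are nearest the head, and the digit $0$ marks a cell whose content has not been chosen. A step pushes the written symbol on one half and pops a digit from the other, guessing a symbol if that digit is $0$. From a separate start state $\tau_0$, the first step chooses a control state and a scanned symbol, and leaves both halves equal to $0$.

Fixing the finitely many choices involved in a step divides these transitions into rules $1,\dots,P$, each an injective LIA-definable partial function. Add a history variable $\eta\ge0$, which is $0$ in $\tau_0$ and which rule $\rho$ updates to $(P+1)\eta+\rho$. Now every state has at most one predecessor, and $\tau_0$ has none.

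Every computation of $M$ is followed by a run from $\tau_0$. Conversely, every run of $G$, apart from a possible start step, describes a computation of $M$. So if $M$ can run forever, $\tau_0$ is not mortal.

If $M$ cannot run forever, all runs of $G$ have at most $k$ steps, for some $k$. Let $\mathit{depth}(\tau)\le k$ be the length of the longest run ending in $\tau$. This function is LIA-definable and vanishes at $\tau_0$. Since predecessors are unique, it increases by exactly one along every transition.

Suppose the theorem fails for $\mathit{mp}$. Then for this $k$ there is a formula $F$ with a run $v_0\to\dots\to v_k$ and $v_0\in\mathit{mp}(F)$. The map $\tau\mapsto v_{\mathit{depth}(\tau)}$ is a definable simulation $G\to F$, so $\tau_0\in\mathit{mp}(G)$. Thus $\tau_0\in\mathit{mp}(G)$ exactly when $M$ cannot run forever, contradicting Hooper's theorem. ∎

## 6 Related work

*Reflections and monotone analysis.* Kincaid [15] formulated best abstractions of loops as reflections. The method has been applied to vector addition systems [22], to deterministic affine systems [24], and to solvable polynomial ideals, where Cyphert and Kincaid also treat polynomial simulations of bounded degree [9]. Zhu and Kincaid give a framework for monotone termination analysis of whole programs [25]. These papers construct analyses for particular classes. Theorems 1, 5 and 6 constrain all analyses, and are consistent with those constructions. The comparison of least witnesses in Theorem 4 is borrowed from Rosser [21].

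*Ranking functions and size change.* The size-change principle is due to Lee, Jones and Ben-Amram [17], and Ben-Amram extended it to monotonicity constraints over the integers [2]. Their decision procedures take the norms as given. Theorem 1 shows that no prover can match the best choice of linear norms, truncated at zero. Bradley, Manna and Sipma synthesize linear ranking functions with supporting invariants over the reals [6] and search for them over the integers [7]. Ben-Amram proves hardness results for linear ranking from initial states [3]; see also the survey [4]. Termination of single-path integer linear-constraint loops was recently shown to be $\Pi^0_2$-complete [23]. Undecidability of termination alone does not exclude a guarantee like (†), which concerns only loops with a proof of one fixed shape.

*Existence of invariants.* Monniaux proved that the existence of polyhedral invariants is undecidable when a nonlinear guard is allowed [19]. Fijalkow et al. proved undecidability for semilinear invariants of affine programs [10]. Those problems allow invariants with arbitrarily many inequalities, whereas Lemma 1 uses one. The combination of Hooper's theorem with compactness in Theorem 6 follows its use for piecewise affine systems by Blondel et al. [5].

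*Templates.* Template-based invariant generation [8, 12] relies on Farkas' lemma, which is complete over the reals but not over the integers. Learning-based methods fit a template to a growing finite sample [11], and this process need not stop. Theorem 2 decides whether any finite sample refutes the template. Two earlier ideas are related to its proof. Lexicographic instances are Robbiano's description of orders on $\mathbb Z^n$ [20]. Kincaid, Koh and Zhu obtain decidability for a weak theory of nonlinear arithmetic by admitting nonstandard models [16]. In Theorem 2 only the coefficients are idealized, and the states remain ordinary integers.

## A Proofs

### A.1 Proof of Lemma 3

We use Khinchine's flatness theorem [1, Ch. VII]. For each $n$ there is a constant $w_n$ such that every compact convex subset of $\mathbb R^n$ with nonempty interior and no integer point has width at most $w_n$ along some nonzero integer vector.

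Argue by induction on $n$. Let $C'\subseteq C$ be the convex hull of the rational points of $C$. If $C'$ is empty, take $L=\mathbb R^n$. This covers the case $n=0$.

Otherwise we claim that $\boldsymbol\pi\cdot\mathbf x$ is bounded on $C'$ for some nonzero $\boldsymbol\pi\in\mathbb Z^n$. If $C'$ has empty interior, it lies in a rational hyperplane, and the claim is clear. If not, exhaust its interior by an increasing sequence of compact convex sets with nonempty interior. Only finitely many integer vectors give the first set width at most $w_n$. By the flatness theorem, one of them does so for every set in the sequence, which proves the claim.

Take $\boldsymbol\pi$ primitive, and choose an integer $M$ with $|\boldsymbol\pi\cdot\mathbf x|<M$ on $C'$. For each integer $c$ with $|c|<M$, a unimodular affine change of coordinates identifies the hyperplane $\boldsymbol\pi\cdot\mathbf x=c$ with $\mathbb R^{n-1}$, respecting integer and rational points. The induction hypothesis, applied to the section of $C$, gives a set $L_c$ in this hyperplane. Take
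$$L=\{\mathbf x:|\boldsymbol\pi\cdot\mathbf x|\ge M\}\ \cup\bigcup_{|c|<M}L_c .\qquad∎$$

### A.2 Proof of Lemma 4

Fix a witness $\mathbf v$. We find conditions under which another point $\mathbf v'$ is a witness, and then meet them with an algebraic point.

*Sufficient conditions.* As in the proof of Theorem 2, $\Phi^{\rm lex}(\mathbf v,\cdot)$ holds on $\mathbb Z^n$ exactly when each of finitely many linear systems has no integer solution. The coefficients of these systems are rational affine functions of $\mathbf v$, and the list of systems does not otherwise depend on $\mathbf v$.

Apply Lemma 3 to the solution set of each system. Intersect the system with each polyhedron of the resulting set $L$, and split every weak inequality into an equation or a strict inequality. We obtain finitely many systems
$$E(\mathbf v)\hat{\mathbf z}=0\ \wedge\ A(\mathbf v)\hat{\mathbf z}>0\tag{5}$$
with no rational solution. Since $L\supseteq\mathbb Z^n$, any $\mathbf v'\in D^{\rm lex}$ for which these systems still have no rational solution is a witness.

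For a system (5), let $H$ be the real affine span of the rational solutions of $E(\mathbf v)\hat{\mathbf z}=0$. It is a rational affine subspace, possibly empty. Its rational points are dense in it and satisfy the equations. So no point of $H$ satisfies $A(\mathbf v)\hat{\mathbf z}>0$.

Keep the spaces $H$ fixed. Let $V$ be the set of $\mathbf v'\in D^{\rm lex}$ such that, for each system, no point of its space $H$ satisfies $A(\mathbf v')\hat{\mathbf z}>0$. Then $V$ is semialgebraic and contains $\mathbf v$. Suppose that $\mathbf v'\in V$ and that
$$\ell(\mathbf v)\ne0\ \Rightarrow\ \ell(\mathbf v')\ne0\qquad\text{for every rational affine function }\ell.\tag{6}$$
By (6), a rational solution of $E(\mathbf v')\hat{\mathbf z}=0$ also solves $E(\mathbf v)\hat{\mathbf z}=0$. It therefore lies in $H$ and violates $A(\mathbf v')\hat{\mathbf z}>0$. Hence $\mathbf v'$ is a witness.

*An algebraic point.* Write $\mathbb Q(\mathbf v)=\mathbb Q(\mathbf t,\theta)$, where $\mathbf t=(t_1,\dots,t_f)$ is a transcendence basis. If $f=0$ there is nothing to prove. After scaling $\theta$, we may assume that its monic minimal polynomial $\chi(\mathbf t,T)$ has coefficients in $\mathbb Q[\mathbf t]$. Then $R=\mathbb Q[\mathbf t,\theta]$ is a free $\mathbb Q[\mathbf t]$-module of finite rank. Choose a nonzero $\delta\in\mathbb Q[\mathbf t]$ such that all coordinates of $\delta\mathbf v$ lie in $R$.

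The root $\theta$ is simple. So for real $\mathbf t'$ near $\mathbf t$, the polynomial $\chi(\mathbf t',T)$ has a real root $\theta'$ near $\theta$, and $\delta(\mathbf t')\neq0$. Substitution gives a ring homomorphism $\varphi:R[1/\delta]\to\mathbb R$. Put $\mathbf v'=\varphi(\mathbf v)$.

Consider the finitely many polynomials in a quantifier-free definition of $V$. Those that vanish at $\mathbf v$ vanish at $\mathbf v'$, because $\varphi$ is a homomorphism. The others keep their signs when $\mathbf t'$ is close enough to $\mathbf t$. Hence $\mathbf v'\in V$.

It remains to arrange (6). If $\ell(\mathbf v)\ne0$, the determinant of multiplication by $\delta\,\ell(\mathbf v)$ on $R$ is a nonzero polynomial $P_\ell\in\mathbb Q[\mathbf t]$. By the Cayley–Hamilton theorem, it is a multiple of $\delta\,\ell(\mathbf v)$ in $R$. So $P_\ell(\mathbf t')\ne0$ implies $\ell(\mathbf v')\ne0$. The multiplication matrix is a rational linear combination of finitely many fixed matrices over $\mathbb Q[\mathbf t]$. Thus $\deg P_\ell\le d$ for some $d$ independent of $\ell$.

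Choose distinct primes $p_1,\dots,p_f>d$, and choose $t_i'\in\mathbb Q+2^{1/p_i}$ close to $t_i$. The field $\mathbb Q(\mathbf t')$ has degree $p_1\cdots p_f$, so the monomials in $\mathbf t'$ with all exponents at most $d$ are linearly independent over $\mathbb Q$. No $P_\ell$ vanishes at $\mathbf t'$, and (6) follows. The coordinates of $\mathbf v'$ lie in the number field $\mathbb Q(\mathbf t',\theta')$. ∎
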